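# Average Conditional Dependence Beyond the $n^{-1/4}$ Rate: Sharp Results for Conditional Means with Jumps

Claude

*Autonomous unpublished manuscript*

## Abstract

The expected conditional covariance and its scaled version measure the strength of an edge in a nonparametric graphical model. Their plug-in estimators are efficient when both conditional means are learned at rate $o(n^{-1/4})$, which is often impossible when the means have jumps. We show that the fitted means can be used to build a correction that relaxes this requirement, and we determine how far it can be relaxed. We assume bounded, nondegenerate outcomes and $d\ge2$ conditioning variables with an unknown Lipschitz density, bounded above and below on the unit cube. We treat two classes of means.

1. Each mean is sufficiently smooth on both sides of one unknown Hölder-$s$ graph, and its jump across the graph is bounded away from zero. Root-$n$ estimation is then possible exactly when $s\ge s_*$, where $s_*=1/\sqrt3$ for $d=2$ and $s_*=d(d-1)/(d+2)$ for $d\ge3$. Our estimators are efficient for $s>s_*$, whereas the plug-in theory needs $s>d-1$.
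2. Each mean is coordinatewise monotone, with no smoothness. Our estimators are then efficient for $d=2$, and for $d\ge3$ the minimax rate is $n^{-(2d+1)/(d(d+2))}$.

In both classes the upper and lower bounds match up to constants.

## 1. Introduction

Graphical models describe which features remain associated after adjustment for the others. In many applications a feature responds to the others through a threshold. A gene may be switched on, or a treatment assigned, once a combination of variables crosses a boundary. In other applications only the direction of each effect is known. The conditional means then need not be continuous, which is one reason to fit them by machine learning.

Xiang & Simon (2020) weight the edge between features $Y$ and $Z$ by $\mathrm E[\mathrm{Cov}(Y,Z\mid X)]$ or by a scaled version of it, where $X$ collects the remaining features. Their main theorems show that averaging products of residuals is efficient if both fitted means lie in Donsker classes and have squared error $o_P(n^{-1/2})$. Sample splitting removes the Donsker condition but leaves the rate condition. If the squared errors are of order $\delta^2$, the remainder is also of order $\delta^2$.

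A fitted mean, however, also indicates where its own errors are. For the classes studied here, fine-scale structure that the learner missed must lie near a jump that it found, unless its prediction error is large. We therefore compare residuals of neighboring observations at a fine resolution near the fitted jumps, and at a coarser resolution elsewhere.

Under the assumptions summarized in the abstract, this multiplies the remainder $\delta^2$ by a negative power of $n$, for any learner whose output lies in the class. It gives efficient estimators and Wald intervals in models where no learner meets the $n^{-1/4}$ condition uniformly. We also prove that the resulting rates cannot be improved.

## 2. Related Work

Earlier work on the rate condition falls into two groups. The first treats the learners as black boxes. Cross-fitting gives a product-of-errors remainder (Chernozhukov et al., 2018), which is unimprovable when only the error levels are known (Balakrishnan et al., 2023). For the partially linear model, Gu et al. (2026), Gu (2026) and Hu & Simchi-Levi (2026) refine the product by separating approximation error from stochastic error. For two means of equal complexity, the remainder is still of the order of the squared prediction error.

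The second group uses smoothness. Higher-order influence functions (Robins et al., 2008, 2009) and double cross-fitting (Newey & Robins, 2018; McClean et al., 2024) reach the rate $n^{-1/2}+n^{-4\sigma/(4\sigma+d)}$ for means of smoothness $\sigma$, under conditions on the covariate density. Aronow & Lopatto (2026) and Dobriban et al. (2026) study the related constant-variance problem under rough designs. A function with a jump has $L^2$ smoothness at most $1/2$, however regular its boundary is. At that value the formula gives $n^{-2/(d+2)}$ for $d\ge2$. For monotone means and for boundaries with $s\ge1$, our rate is faster than this and than the plug-in rate whenever both are slower than $n^{-1/2}$.

Several of our tools come from earlier work:

- The second-order correction and its bias-variance bound (Proposition 1) are due to Robins et al. (2008).
- Refining a partition near a pilot estimate of a boundary appears in active learning (Castro et al., 2005).
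- Cai & Low (2005) showed that quadratic estimators can be suboptimal for inhomogeneous signals.
- Our lower bound uses cellwise mixtures as in Robins et al. (2009), and moment matching for an absolute value as in Lepski et al. (1999).

The new parts are the learned spaces and their approximation bound (Proposition 2), a lower bound that hides both the height and the slope of a boundary, and the resulting rates. To our knowledge these rates have not been obtained before.

## 3. Average Conditional Dependence Measures

We observe $n$ independent copies of $O=(Y,Z,X)\sim P$. Write $\mu_Y(X)=\mathrm E[Y\mid X]$ and $V_Y=\mathrm E[\mathrm{Var}(Y\mid X)]$, and likewise for $Z$. The three measures of Xiang & Simon are

$$\Psi_1=\mathrm E[\mathrm{Cov}(Y,Z\mid X)],\qquad \Psi_2=\mathrm E[\mathrm{Corr}(Y,Z\mid X)],\qquad \Psi_3=\frac{\Psi_1}{\sqrt{V_YV_Z}}.$$

With $r_Y=Y-\mu_Y(X)$ and $r_Z=Z-\mu_Z(X)$, the nonparametric efficient influence functions of $\Psi_1$ and $\Psi_3$ are

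$$D^{(1)}=r_Yr_Z-\Psi_1,\qquad D^{(3)}=\frac{r_Yr_Z}{\sqrt{V_YV_Z}}-\Psi_3\left[\frac{r_Y^2}{2V_Y}+\frac{r_Z^2}{2V_Z}\right].$$

We call an estimator *efficient* if it is asymptotically linear with the corresponding influence function.

### 3.1. Conditional Means with Jumps

Fix $d\ge2$ and $L\ge2$, and put $q=d-1$. We write a point of $[0,1]^d$ as $(x,t)$ with $x\in[0,1]^q$. The Hölder ball $H^s(L)$ contains the functions whose derivatives of order at most $\lceil s\rceil-1$ are bounded by $L$, and whose derivatives of that order are $(s-\lceil s\rceil+1)$-Hölder with constant $L$.

The **boundary class** $\mathcal B$ consists of the functions

$$\mu(x,t)=f(x,t)+J(x,t)\,\mathbb 1\{t\ge b(x)\},$$

where $b\in H^s(L)$, $1/4\le b\le3/4$, $f,J\in H^\alpha(L)$ and $|J|\ge1/L$. Here $s>0$, and we assume throughout that

$$\alpha\ge\max\{1/2,\ ds/(2q)\}.\tag{1}$$

This condition makes the boundary, rather than the smooth pieces, the hardest part to learn.

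The **monotone class** $\mathcal M$ consists of all functions $[0,1]^d\to[-L,L]$ that are nondecreasing in each coordinate. They may have any number of jumps, of any size. For $\mathcal M$ we set $s=1$ in all formulas.

For $\mathcal F\in\{\mathcal B,\mathcal M\}$, the model $\mathcal P(\mathcal F)$ contains every $P$ such that:

- $|Y|,|Z|\le L$ and $V_Y,V_Z\ge1/L$;
- $X$ has a density $p\in H^1(L)$ on $[0,1]^d$ with $p\ge1/L$;
- $\mu_Y,\mu_Z\in\mathcal F$.

The two means may have different boundaries, and the conditional covariance is otherwise unrestricted. Define

$$\bar s=\min(s,1),\qquad v=1+\frac q{\bar s},\qquad \kappa=\frac{s+q/(v+2)}{s+q}.\tag{2}$$

Constants $c,C$ and those implicit in $\lesssim$ and $\asymp$ may depend on $d,s,\alpha,L$ and on $C_0$ below. Unless stated otherwise, $\|\cdot\|$ is the Lebesgue $L^2$ norm. We put $\Lambda=\log n$ if $\mathcal F=\mathcal M$ and $d=2$, and $\Lambda=1$ otherwise.

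## 4. Estimating the Parameters

We begin with a general correction. Fix functions $\hat\mu_Y,\hat\mu_Z$, a measure $\mathsf Q$, and a $k$-dimensional space $W\subset L^2(\mathsf Q)$. Let $K$ be the kernel of the orthogonal projection onto $W$. Put $\tilde Y=Y-\hat\mu_Y(X)$ and $e_Y=\mu_Y-\hat\mu_Y$, and likewise for $Z$. Consider

$$T=\frac1n\sum_i\tilde Y_i\tilde Z_i-\frac1{n(n-1)}\sum_{i\ne j}\tilde Y_iK(X_i,X_j)\tilde Z_j.\tag{3}$$

**Proposition 1.** *Let $P$ be any law for which $\omega=dP_X/d\mathsf Q$, $\mathrm E[\tilde Y^2\mid X]$ and $\mathrm E[\tilde Z^2\mid X]$ are bounded by $B$. Then $T-\Psi_1=n^{-1}\sum_iD^{(1)}(O_i)+R$, where, with norms and distances in $L^2(\mathsf Q)$,*

$$(\mathrm ER^2)^{1/2}\le C_B\left\{\mathrm{dist}(e_Y,W)\,\mathrm{dist}(e_Z,W)+\|\omega-1\|_\infty\|e_Y\|\|e_Z\|+\frac{\|e_Y\|+\|e_Z\|}{\sqrt n}+\frac{\sqrt k}{n}\right\}.$$

Taking $W=\{0\}$ and $\mathsf Q=P_X$ gives the plug-in estimator and its usual remainder. To do better, we need a small space that approximates the unknown errors. We build one from the fit $\hat\mu\in\mathcal F$. Let $h,\zeta\le1$ be powers of $1/2$, and put $\varepsilon=\zeta^{\bar s}$.

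**The space for $\mathcal B$.** Let $\hat b$ be the boundary of $\hat\mu$. For each $\rho\in\{h,2h,\dots,1\}$, form the boxes

$$\{(x,t):\ x\in Q',\ \ j\varepsilon\rho^s\le t-\hat b(x)<(j+1)\varepsilon\rho^s\}.\tag{4}$$

Here $Q'$ ranges over dyadic cubes of side $\zeta\rho$, and $j$ over integers with $|j|\le A/\varepsilon+1$. The constant $A$ is given in Section B. These boxes follow the fitted boundary and are finest close to it. The space $W(\hat\mu)$ is spanned by:

- $\hat\mu$ and the indicators of the boxes;
- the piecewise polynomials of degree less than $\alpha$ on a regular grid with $\asymp\varepsilon^{-v}h^{-q}$ cubes;
- the products of those piecewise polynomials with $\mathbb 1\{t\ge\hat b(x)\}$.

**The space for $\mathcal M$.** For a dyadic cube $Q$, let $5Q$ be the concentric cube with five times the side. Let $\theta(Q)$ be the oscillation of $\hat\mu$ on $5Q$ if $5Q\subset[0,1]^d$, and let $\theta(Q)=1$ otherwise. Starting from $[0,1]^d$, split $Q$ into its dyadic children whenever its side exceeds $h$ and $\theta(Q)^2|Q|>h^d$. Divide each resulting leaf into $\varepsilon^{-d}$ equal cubes. The space $W(\hat\mu)$ is spanned by $\hat\mu$ and the indicators of these cubes.

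**Proposition 2.** *Let $\mathcal F\in\{\mathcal B,\mathcal M\}$, and suppose $\log(1/h)\lesssim\log n$. For all $\mu,\hat\mu\in\mathcal F$,*

$$\dim W(\hat\mu)\lesssim\Lambda\varepsilon^{-v}h^{-q},\qquad \mathrm{dist}^2\big(\mu-\hat\mu,\,W(\hat\mu)\big)\lesssim\varepsilon\left(\Lambda h^s+\|\mu-\hat\mu\|^2\right).$$

Thus, when $\Lambda h^s$ is of the order of the learner's squared error, the space captures all but a fraction of order $\varepsilon$ of that error, wherever the error lies.

We now define the estimators. Split the data into three equal folds, discarding at most two observations. Fit $\hat\mu_Y,\hat\mu_Z$ on the first fold and a density estimate $\hat p$ on the second.

**Assumption 1.** *The fits $\hat\mu_Y,\hat\mu_Z$ lie in $\mathcal F$, and $1/L\le\hat p\le L$. For a given $\delta$ with $n^{-s/(s+q)}\le\delta^2\le1$,*

$$\mathrm E\|\hat\mu_Y-\mu_Y\|^2\le C_0\delta^2,\qquad \mathrm E\|\hat\mu_Z-\mu_Z\|^2\le C_0\delta^2,\qquad \mathrm E\|\hat p-p\|_\infty\le\eta.$$

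Choose $h$ and $\zeta$ so that

$$h^s\asymp\delta^2,\qquad \varepsilon\asymp\big(n^2\delta^{4+2q/s}\big)^{-1/(v+2)}.\tag{5}$$

This is possible because the last expression is at most $n^{-q/\{(s+q)(v+2)\}}\le1$. Evaluate (3) on the third fold, with $W=W(\hat\mu_Y)+W(\hat\mu_Z)$ and $d\mathsf Q=\hat p\,dx\,dt$. Let $\hat\Psi_1$ be the average over the three cyclic rotations of the folds.

Applying the same procedure to $(Y,Y)$ and $(Z,Z)$, and truncating below at $1/(2L)$, gives $\hat V_Y$ and $\hat V_Z$. Set $\hat\Psi_3=\hat\Psi_1/(\hat V_Y\hat V_Z)^{1/2}$.

**Theorem 1.** *Let $P\in\mathcal P(\mathcal F)$ and suppose Assumption 1 holds. Then*

$$\hat\Psi_1-\Psi_1=\frac1n\sum_{i=1}^nD^{(1)}(O_i)+R,\qquad \mathrm E|R|\lesssim(\Lambda\varepsilon+\eta)\,\delta^2+\frac\delta{\sqrt n}.$$

*If $\delta\to0$ and $(\Lambda\varepsilon+\eta)\delta^2=o(n^{-1/2})$, then $\hat\Psi_1$ and $\hat\Psi_3$ are efficient.*

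The plug-in condition is $\delta^2=o(n^{-1/2})$. Theorem 1 weakens it by the factor $\Lambda\varepsilon+\eta$, which is polynomially small when $\hat p$ is a suitable histogram. With rate-optimal learners, this gives an explicit threshold:

$$s_*=\frac1{\sqrt3}\quad(d=2),\qquad\qquad s_*=\frac{d(d-1)}{d+2}\quad(d\ge3).$$

**Theorem 2.** *Suppose that $\mathcal F=\mathcal B$ with (1) and $s>s_*$, or that $\mathcal F=\mathcal M$ and $d=2$. There are learners for which, uniformly over $\mathcal P(\mathcal F)$ and for $j=1,3$,*

$$\sqrt n(\hat\Psi_j-\Psi_j)=\frac1{\sqrt n}\sum_{i=1}^nD^{(j)}(O_i)+o_P(1).$$

### 4.1. Optimality

The threshold and the slower rates below it are sharp.

**Theorem 3.** *Let $\mathcal F=\mathcal B$ with any $s>0$ and (1), or let $\mathcal F=\mathcal M$. For $j=1,3$ and all large $n$,*

$$\inf_{T_n}\ \sup_{P\in\mathcal P(\mathcal F)}\mathrm E_P|T_n-\Psi_j(P)|\ \asymp\ n^{-1/2}+n^{-\kappa}.$$

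*The estimators $\hat\Psi_j$, with the learners of Section C, attain this rate. The lower bound holds even when $X$ is known to be uniform, and it also holds for $\Psi_2$.*

For $\mathcal B$, root-$n$ estimation is therefore possible if and only if $s\ge s_*$. For $\mathcal M$ we have $\kappa=(2d+1)/\{d(d+2)\}$, so it is possible for $d=2$ and impossible for $d\ge3$.

### 4.2. Suboptimal Estimators

The gain cannot be obtained from a better learner alone. When $Y=Z$ and one fit is used for both, the bias of the cross-fitted plug-in estimator equals the mean squared prediction error. The minimax order of that error is at least $n^{-s/(s+q)}$ for boundaries (Korostelev & Tsybakov, 1993) and $n^{-1/d}$ for monotone means (Han et al., 2019).

Hence the rate condition of Xiang & Simon cannot hold uniformly over $\mathcal B$ when $s\le d-1$, or over $\mathcal M$ for any $d\ge2$. Theorem 2 covers the range $s_*<s\le d-1$, which is nonempty for every $d\ge2$.

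### 4.3. Constructing Confidence Intervals

Under Theorem 2, substitute the cross-fitted residuals and the estimates into $D^{(j)}$, and let $\hat\sigma_j^2$ be the average of its squares. Then $\hat\Psi_j\pm z_{1-a/2}\,\hat\sigma_j/\sqrt n$ has asymptotic coverage $1-a$, uniformly over laws with $\mathrm{Var}(D^{(j)})$ bounded away from zero. If finitely many pairs of features each satisfy the assumptions, their estimators are jointly asymptotically normal. The simultaneous intervals of Xiang & Simon then carry over.

## 5. Comparison of Rates

The table gives exact values from the theory. The last three rows are exponents $a$ in a rate $n^{-a}$ for monotone means, ignoring logarithms in the plug-in row.

| | $d=2$ | $d=3$ | $d=4$ | $d=5$ | $d=10$ |
|---|---|---|---|---|---|
| Boundary smoothness needed by the plug-in | $1$ | $2$ | $3$ | $4$ | $9$ |
| Sharp threshold $s_*$ | $1/\sqrt3$ | $6/5$ | $2$ | $20/7$ | $15/2$ |
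| Monotone: plug-in | $1/2$ | $1/3$ | $1/4$ | $1/5$ | $1/10$ |
| Monotone: smoothness-$1/2$ formula | $1/2$ | $2/5$ | $1/3$ | $2/7$ | $1/6$ |
| Monotone: minimax | $1/2$ | $7/15$ | $3/8$ | $11/35$ | $7/40$ |

For example, take $d=4$ and $s=5/2$. The best squared prediction error is $n^{-5/11}$, so the plug-in estimator is not uniformly root-$n$ consistent. Our remainder is $O(n^{-6/11})$, and our estimators are efficient.

## 6. Discussion

For the two classes studied here, the difficulty of estimating conditional dependence is determined neither by prediction error nor by global smoothness. The optimal procedure uses the learner twice: once to form residuals, and once to decide where to compare them.

The results have limits. The dimension is fixed, and the construction uses $s$, $\alpha$, $L$ and $\delta$. The boundary class allows one jump surface for each mean, with a jump bounded away from zero. The learners used to attain the exact rates are least squares estimators over finite nets and are not computationally practical, although Theorem 1 accepts any learner with values in the class. Lipschitz continuity of the density is used only to bound $\eta$, and we do not determine the rates for rougher densities. For $\Psi_2$ we prove only the lower bound.

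## Supplementary Material

### A. Proof of Proposition 1

Let $\Pi$ be the projection onto $W$, and take inner products in $L^2(\mathsf Q)$. Then

$$\mathrm ET-\Psi_1=\langle\omega e_Y,e_Z\rangle-\langle\omega e_Y,\Pi(\omega e_Z)\rangle.$$

Replacing each $\omega$ by $1$ changes this by at most $(B+2)\|\omega-1\|_\infty\|e_Y\|\|e_Z\|$. What remains is $\langle(I-\Pi)e_Y,(I-\Pi)e_Z\rangle$, which is at most the product of the two distances in absolute value.

Next, $\tilde Y\tilde Z-r_Yr_Z=e_Y\tilde Z+r_Ye_Z$ has second moment at most $C_B(\|e_Y\|^2+\|e_Z\|^2)$.

The kernel $\tilde Y_1K(X_1,X_2)\tilde Z_2$ has conditional means $\tilde Y_1\Pi(\omega e_Z)(X_1)$ and $\tilde Z_2\Pi(\omega e_Y)(X_2)$, whose second moments obey the same bound. Its own second moment is at most $B^4\iint K^2\,d\mathsf Q\,d\mathsf Q=B^4k$. Hoeffding's decomposition therefore gives

$$\mathrm{Var}(R)\le C_B\{(\|e_Y\|^2+\|e_Z\|^2)/n+k/n^2\}.\qquad\square$$

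### B. Proof of Proposition 2

Write $e=\mu-\hat\mu$. Since $\hat\mu\in W(\hat\mu)$, it suffices to approximate $\mu$.

#### B.1. The boundary class

At scale $\rho$ there are $O(\varepsilon^{-1}(\zeta\rho)^{-q})$ boxes. Summing over $\rho$ gives $\dim W\lesssim k:=\varepsilon^{-v}h^{-q}$. Put $g=b-\hat b\in H^s(2L)$, and decompose

$$\mu=\big[f+J\,\mathbb 1\{t\ge\hat b\}\big]+S,\qquad S=J\big(\mathbb 1\{t\ge b\}-\mathbb 1\{t\ge\hat b\}\big).$$

By Taylor's theorem, the piecewise polynomials approximate the bracket with squared error $O(k^{-2\alpha/d})$. By (1) and $vs/q\ge1$,

$$k^{-2\alpha/d}\le k^{-s/q}=\varepsilon^{vs/q}h^s\le\varepsilon h^s.$$

It remains to approximate $S$.

*Step 1: prediction error controls boundary error.* Fix $x$ and let $0<u<\min(|g(x)|,c_0)$, where $c_0\le1/4$ is a small constant. The points $b(x)\pm u$ lie on the same side of $\hat b(x)$. All the smooth pieces are $1/2$-Hölder, so

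$$e(x,b(x)+u)-e(x,b(x)-u)=J(x,b(x))+O(u^{1/2}).$$

For small $c_0$, this has absolute value at least $1/(2L)$. Integrating over $u$ and $x$, and using $|g|\le1/2$, gives

$$\int|g|\lesssim\|e\|^2.\tag{6}$$

*Step 2: a stopping rule.* Starting from $[0,1]^q$, split a dyadic cube $Q$ of side $\rho$ if $\rho>h$ and the average of $|g|$ on $Q$ is less than $\rho^s$. This partition is used only in the proof. Each terminal cube either has side $\rho_Q=h$ or satisfies $\int_Q|g|\ge\rho_Q^s|Q|$. Hence

$$\sum_{Q\text{ terminal}}\rho_Q^s|Q|\le h^s+\int|g|.\tag{7}$$

On a terminal cube of side $\rho$, the average of $|g|$ is at most $2^{q+s}\rho^s$, because either its parent was split or it is the unit cube.

Rescale $Q$ to the unit cube and divide $g$ by $\rho^s$. The resulting function has bounded $L^1$ norm. It differs from its Taylor polynomial by a bounded, $\bar s$-Hölder function. All norms on polynomials of bounded degree are equivalent, so there is $A=A(d,s,L)$ with

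$$\sup_Q|g|\le A\rho^s,\qquad \operatorname{osc}_{Q'}g\le A\varepsilon\rho^s\quad\text{for each subcube $Q'$ of side $\zeta\rho$}.\tag{8}$$

*Step 3: approximation.* Above a terminal cube $Q$ of side $\rho$, use the boxes (4) of that scale. By (8), they cover the support of $S$ above $Q$, and their total volume is $O(\rho^s|Q|)$.

Again by (8), the boxes that meet the graph of $b$ have total volume $O(\varepsilon\rho^s|Q|)$. We approximate $S$ by zero on those boxes.

On every other box, both indicators in $S$ are constant. Since $\hat b$ is $\bar s$-Hölder, the box has diameter $O(\varepsilon)$, so $J$ varies by $O(\varepsilon^{1/2})$ on it. A constant therefore approximates $S$ there to within $O(\varepsilon^{1/2})$.

The squared error above $Q$ is thus $O(\varepsilon\rho^s|Q|)$. Summing over $Q$ and applying (7) and (6) proves the claim. $\square$

#### B.2. The monotone class

Here $s=1$, $v=d$ and $\varepsilon=\zeta$. For a monotone function, we take the oscillation on a cube to be the difference between its values at the top and bottom corners. These differences telescope along chains of cubes in the direction $(1,\dots,1)$.

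*Step 1: counting leaves.* Cubes of side $\rho$ form $O(\rho^{-q})$ such chains, and $O(\rho^{-q})$ of them have $5Q\not\subset[0,1]^d$. Hence $\sum_Q\theta(Q)\lesssim\rho^{-q}$, where the sum is over all cubes of side $\rho$.

A split cube has $\theta(Q)>(h/\rho)^{d/2}$, so $O(\rho^{1-d/2}h^{-d/2})$ cubes of side $\rho$ are split. Summing over dyadic $\rho\ge h$ shows that there are $O(\Lambda h^{-q})$ leaves. This gives the dimension bound.

*Step 2: the oscillation of $\mu$ on a leaf.* A leaf of side $h$ has $(\operatorname{osc}_Q\mu)^2|Q|\lesssim h^d$.

A leaf of side $\rho>h$ has $\theta(Q)^2|Q|\le h^d$. Then $\theta(Q)<1$, so $5Q\subset[0,1]^d$. Let $Q^\pm=Q\pm\rho(1,\dots,1)\subset3Q$. By monotonicity, $\operatorname{osc}_Q\mu$ is at most the average of $\mu$ on $Q^+$ minus its average on $Q^-$. Substituting $\mu=\hat\mu+e$ gives

$$(\operatorname{osc}_Q\mu)^2|Q|\lesssim h^d+\int_{3Q}e^2.$$

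The cubes $3Q$ of these larger leaves have bounded overlap. To see this, suppose $3Q$ meets $3Q'$ and the side of $Q'$ is at most $\rho/8$. The parent $Q''$ of $Q'$ then satisfies $5Q''\subset5Q$. Consequently $\theta(Q'')^2|Q''|\le\theta(Q)^2|Q|\le h^d$, which contradicts the splitting of $Q''$. Overlapping cubes therefore have comparable sides, and

$$\sum_{\text{leaves}}(\operatorname{osc}_Q\mu)^2|Q|\lesssim\Lambda h+\|e\|^2.\tag{9}$$

*Step 3: approximation.* The $\varepsilon^{-d}$ subcubes of a leaf $Q$ form at most $d\varepsilon^{-q}$ chains. Their oscillations sum to at most $d\varepsilon^{-q}\operatorname{osc}_Q\mu$, and each is at most $\operatorname{osc}_Q\mu$. Approximating $\mu$ by a constant on each subcube therefore costs at most $d\varepsilon(\operatorname{osc}_Q\mu)^2|Q|$ in squared error. Now apply (9). $\square$

### C. Proofs of Theorems 1 and 2 and of the Upper Bound in Theorem 3

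*Theorem 1.* Condition on the two training folds and apply Proposition 1. The $L^2(\mathsf Q)$ norm is equivalent to the Lebesgue norm, and $\|\omega-1\|_\infty\le L\|\hat p-p\|_\infty$. We bound the terms in turn.

- By Proposition 2 and Cauchy–Schwarz, the product of distances has expectation $O(\Lambda\varepsilon\delta^2)$.
- By independence of the training folds, the density term has expectation $O(\eta\delta^2)$.
- The third term has expectation $O(\delta/\sqrt n)$.
- By (5), $\sqrt{\dim W}/n\lesssim\Lambda^{1/2}\varepsilon^{-v/2}\delta^{-q/s}/n\asymp\Lambda^{1/2}\varepsilon\delta^2$.

Averaging over the rotations gives the expansion. The same argument applies to $V_Y$ and $V_Z$ before truncation, with influence functions $r_Y^2-V_Y$ and $r_Z^2-V_Z$. Since $V_Y,V_Z\ge1/L$, the delta method gives the claim for $\hat\Psi_3$. All bounds are uniform in $P$. $\square$

*The learners.* We use four standard facts.

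1. A Hölder-$s$ ball on $[0,1]^m$ has sup-norm entropy $O(u^{-m/s})$ at radius $u$ (Kolmogorov & Tikhomirov, 1959).
2. The $L^2$ entropy of $\mathcal M$ is $O(u^{-2q})$ for $d\ge3$, and $O(u^{-2}\log^2(1/u))$ for $d=2$ (Gao & Wellner, 2007).
3. With bounded outcomes, least squares over $N$ uniformly bounded functions has mean squared error at most a constant times the best squared approximation error plus $(1+\log N)/n$ (see Györfi et al., 2002).
4. For a bounded Lipschitz density, a histogram with side $\asymp(\log n/n)^{1/(d+2)}$ has expected sup-norm error of that order. This follows from Bernstein's inequality and a union bound. Truncation to $[1/L,L]$ does not increase the error.

Two members of $\mathcal B$ satisfy

$$\|\mu-\mu'\|^2\lesssim\|f-f'\|_\infty^2+\|J-J'\|_\infty^2+\|b-b'\|_\infty.$$

By fact 1 and (1), $\mathcal B$ has $L^2$ entropy $O(u^{-2q/s})$. Least squares over a $\delta$-net contained in $\mathcal F$ therefore satisfies Assumption 1 with $\delta^2=\Lambda n^{-s/(s+q)}$, for both classes and all large $n$. We take $\hat p$ to be the truncated histogram.

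*Theorem 2 and the upper bound.* If $\Lambda=1$, then $\varepsilon\asymp n^{-q/\{(s+q)(v+2)\}}$. Since $v\ge d$ and $q<s+q$, we have $\eta=o(\varepsilon)$. Hence

$$\mathrm E|R|\lesssim n^{-\kappa}+o(n^{-1/2}).$$

For $\mathcal M$ with $d=2$, the first term is instead $n^{-5/8}$ times a power of $\log n$, which is $o(n^{-1/2})$. This gives the upper bound for $\Psi_1$. The bound for $\Psi_3$ follows from

$$|\hat\Psi_3-\Psi_3|\lesssim|\hat\Psi_1-\Psi_1|+|\hat V_Y-V_Y|+|\hat V_Z-V_Z|.$$

Finally, $\kappa>1/2$ is equivalent to $s>qv/(v+2)$. For $s\le1$ this reads $3s^2>q^2$, and for $s\ge1$ it reads $s>d(d-1)/(d+2)$. Together these say $s>s_*$, and $\kappa=1/2$ exactly at $s=s_*$. Theorem 2 now follows from Theorem 1.

The variance estimates in Section 4.3 are consistent because the residuals are bounded and $\delta\to0$. Uniform coverage then follows from the Berry–Esseen theorem. $\square$

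### D. Proof of the Lower Bound in Theorem 3

Let $X$ be uniform and $Y,Z\in\{-1,1\}$, with

$$P(Y=y,Z=z\mid X)=\tfrac14\{1+y\mu_Y(X)+z\mu_Z(X)\}.$$

Take $\mu_Y=\frac14\operatorname{sgn}(t-b_Y(x))$ and $\mu_Z=\frac14\operatorname{sgn}(t-b_Z(x))$, with $\operatorname{sgn}0=1$. Both conditional variances equal $15/16$, and

$$\Psi_1=-\frac1{16}+\frac18\int|b_Y-b_Z|,\qquad\Psi_2=\Psi_3=\frac{16}{15}\Psi_1.\tag{10}$$

It therefore suffices to treat $\Psi_1$. Put $b_0(x)=1/2-(8q)^{-1}\sum_ix_i$.

For the $n^{-1/2}$ bound, take $b_Y=b_Z=b_0$ and add $\pm c\,yz/\sqrt n$ inside the braces. This leaves the conditional means and variances unchanged and shifts $\Psi_1$ by $\pm c/\sqrt n$. Le Cam's two-point argument gives the bound. We now prove the $n^{-\kappa}$ bound.

#### D.1. Two priors

Put $M=q+2$ and $w_i=(-1)^i\binom Mi$ for $0\le i\le M$. Define probability measures $\nu_\pm$ on $\{0,1/M,\dots,1\}^2$ by

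$$\nu_\pm(i/M,j/M)=(M+1)^{-2}(1\pm4^{-M}w_iw_j).$$

Since $\sum_iw_i=0$,

$$\sum_{i,j}w_iw_j|i-j|=-2\sum_l\Big(\sum_{i\le l}w_i\Big)^2<0.$$

Thus, for $(\sigma,\sigma')\sim\nu_\pm$, the two values of $\mathrm E|\sigma-\sigma'|$ differ by a nonzero constant.

Let $h=1/\lceil n^{1/(s+q)}\rceil$, and divide $[0,1]^q$ into $m=h^{-q}$ *coarse cubes*. Give each one local coordinates $\xi\in[-1,1]^q$. Set

$$\varepsilon=c_2m^{-1/(v+2)},\qquad r=\varepsilon^{1/s}.$$

Inside $[-1/2,1/2]^q$, place $\lfloor1/(2r)\rfloor^q$ *fine cubes* with disjoint interiors, side $2r$ and centers $\xi_l$. Fix smooth functions $\chi,\psi$ with values in $[0,1]$ and compact support in $(-1,1)^q$, such that $\chi=1$ on $[-1/2,1/2]^q$ and $\int\psi>0$.

Independently in each coarse cube, draw $(A_0,A_1)$ uniformly from $[-1,1]\times[-1,1]^q$, and draw independent pairs $(\sigma_l,\sigma_l')$ from $\nu_\pm$. Define

$$b_Y=b_0+c_1h^s\Big[\chi(\xi)(A_0+A_1\cdot\xi)+\varepsilon\sum_l\sigma_l\,\psi\Big(\frac{\xi-\xi_l}r\Big)\Big].$$

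Define $b_Z$ in the same way, with the same $(A_0,A_1)$ and with $\sigma'_l$ in place of $\sigma_l$.

Because $\varepsilon=r^s$, the perturbations have Hölder-$s$ norm $O(c_1)$. For a small constant $c_1$, the means lie in $\mathcal B$. When $s=1$, the boundaries also decrease in every coordinate, so the means lie in $\mathcal M$ as well.

Up to a constant shift, (10) expresses $\Psi_1$ as a multiple, of order $h^s\varepsilon$, of the average of $|\sigma_l-\sigma_l'|$ over all fine cubes. The two prior means of $\Psi_1$ therefore differ by

$$\Delta_n\asymp h^s\varepsilon\asymp n^{-\kappa}.\tag{11}$$

The number of fine cubes diverges. By Chebyshev's inequality, under either prior $\Psi_1$ lies within $\Delta_n/4$ of its prior mean with probability tending to one.

#### D.2. Reduction to one fine cube

Replace the sample size by a Poisson variable with mean $2n$. It exceeds $n$ with probability tending to one, so it suffices to compare the two Poisson mixtures.

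Above each coarse cube, only observations in the slab $|t-b_0(x)|\le(q+2)c_1h^s$ depend on the prior. Different slabs are independent, and each has volume $O(1/n)$.

Consider one slab, containing $N$ observations. Let $\mathcal L_\pm$ be the mixture likelihood ratios relative to the Poisson law with independent fair labels, and let $\mathrm E_0$ be expectation under that law. Each factor $1+y\mu_Y+z\mu_Z$ is at least $1/2$, so $\mathcal L_\pm\ge2^{-N}$. The squared Hellinger distance for the slab therefore satisfies

$$H^2\le\mathrm E_0\big[2^N(\mathcal L_+-\mathcal L_-)^2\big].$$

Let $i,j\in\{+,-\}$. Draw $(b_Y,b_Z)$ from prior $i$ and, independently, $(\tilde b_Y,\tilde b_Z)$ from prior $j$. Averaging the product of the two likelihood factors over the labels gives $1+\mu_Y\tilde\mu_Y+\mu_Z\tilde\mu_Z$. The Poisson generating functional then yields

$$\mathrm E_0[2^N\mathcal L_i\mathcal L_j]=e^{5n|\mathrm{slab}|/2}\,G_{ij},\qquad G_{ij}=\mathrm E\exp\Big\{-\frac n2\int\big(|b_Y-\tilde b_Y|+|b_Z-\tilde b_Z|\big)\Big\},$$

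where the integral is over the coarse cube. Hence

$$H^2\lesssim\sum_j|G_{+j}-G_{-j}|.$$

Condition on the affine coefficients of both draws. In fine cube $l$, write $\xi=\xi_l+ry$ with $y\in[-1,1]^q$. The difference of the two affine functions is $\varepsilon(z_0+z\cdot y)$, where

$$z_0=\{A_0-\tilde A_0+(A_1-\tilde A_1)\cdot\xi_l\}/\varepsilon,\qquad z=r(A_1-\tilde A_1)/\varepsilon.$$

For $|u|\le1$, define

$$a(u)=\int_{[-1,1]^q}|z_0+z\cdot y+u\psi(y)|\,dy,\qquad F_l(u)=e^{-\tau a(u)},$$

where $\tau=(n/2)c_1h^s(h/2)^q\varepsilon r^q\le\varepsilon r^q$.

Conditionally, $G_{ij}$ is a product of factors in $[0,1]$. One factor comes from outside the fine cubes and does not depend on $i$ or $j$. The others are $\mathrm E[F_l(\sigma_l-\tilde\sigma_l)F_l(\sigma_l'-\tilde\sigma_l')]$.

The signed measure $\nu_+-\nu_-$ is a multiple of $w\otimes w$. Changing the first prior from $+$ to $-$ therefore changes factor $l$ by $O(\Gamma_l^2)$, where

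$$\Gamma_l=\sup_{0\le u\le1}\Big|\sum_{i=0}^Mw_iF_l(i/M-u)\Big|.$$

Telescoping the product gives

$$H^2\lesssim\sum_l\mathrm E\Gamma_l^2.\tag{12}$$

#### D.3. Bounding the finite difference

We claim that

$$\Gamma_l\lesssim\tau^M+\tau\,(1+\|z\|_\infty)^{1-M}\,\mathbb 1\{|z_0|\le1+\|z\|_1\}.\tag{13}$$

The sum defining $\Gamma_l$ is an $M$th finite difference. It is bounded by a constant times the Lipschitz constant of $F_l$, and also by a constant times $\sup|F_l^{(M)}|$ when that derivative exists. There are three cases.

*No crossing.* If $|z_0|>1+\|z\|_1$, the expression inside the absolute value has constant sign. Then $a$ is affine with bounded slope, and $|F_l^{(M)}|\lesssim\tau^M$.

*Bounded slope.* If $\|z\|_\infty\le C_1:=1+2\max_i\|\partial_i\psi\|_\infty$, we use that $F_l$ is $O(\tau)$-Lipschitz.

*Large slope.* Otherwise, relabel the coordinates so that $|z_1|=\|z\|_\infty>C_1$. Extend $\psi$ by zero and put $\beta=u/z_1$. For fixed $y_2,\dots,y_q$, the zero of $z_0+z\cdot y+u\psi(y)$ in $y_1\in\mathbb R$ solves

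$$y_1+\beta\psi(y)=\text{constant}.$$

The left side has derivative at least $1/2$ in $y_1$. The root is therefore unique and smooth in $\beta$, with derivatives bounded in terms of $\psi$ alone. It follows that

$$a'(u)=\int\psi(y)\operatorname{sgn}\{z_0+z\cdot y+u\psi(y)\}\,dy$$

is a smooth function of $\beta$ with uniformly bounded derivatives. Thus $|a^{(j)}|\lesssim\|z\|_\infty^{1-j}$ for $1\le j\le M$. Since $\tau\|z\|_\infty\le2r^{q+1}\le2$, the chain rule gives

$$|F_l^{(M)}|\lesssim\sum_{j=1}^M\tau^j\|z\|_\infty^{j-M}\lesssim\tau\|z\|_\infty^{1-M}.$$

This proves (13).

Given $z$, the variable $z_0$ has density at most $\varepsilon$. The vector $z$ has density at most $(\varepsilon/r)^q$. Since $2M-3>q$,

$$\mathrm E\Gamma_l^2\lesssim\tau^{2M}+\tau^2\varepsilon\,\mathrm E(1+\|z\|_\infty)^{3-2M}\lesssim\tau^2\varepsilon\min(1,\varepsilon/r)^q.$$

The last step also uses $\tau^{2M-2}\le\varepsilon^{q+1}$ and $r\le1$. There are $O(r^{-q})$ fine cubes, so (12) gives

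$$H^2\lesssim\varepsilon^3\min(r,\varepsilon)^q=\varepsilon^{v+2}.$$

#### D.4. Conclusion

Squared Hellinger distance is subadditive over the $m$ independent slabs. Its total is $O(m\varepsilon^{v+2})=O(c_2^{v+2})$. For a small constant $c_2$, the two $n$-sample mixtures are therefore within total variation distance $1/4+o(1)$.

An estimator with error less than $\Delta_n/4$ identifies the prior, except on an event of probability $o(1)$. Hence, under one of the two priors, every estimator has error at least $\Delta_n/4$ with probability at least $3/8-o(1)$. By (11), the minimax risk is at least $cn^{-\kappa}$. $\square$
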